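# The Depth of Convolutional Networks with Sparsity Inducing Activations: Untied Biases and a Φ³ Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Shifted ReLU and soft thresholding make hidden layers sparse, but on the Edge of Chaos their variance map is tangent to the diagonal, and finite networks drift away from its fixed point. We ask whether the spatial averaging in a convolutional network delays this failure. The answer depends on features that the variance map does not record. With $N$ channels and one bias per channel, failure occurs at depth $N^{1/3+o(1)}$, even on large images. If the biases are drawn independently at each pixel, shifted ReLU still fails at that depth, but soft thresholding reaches $N^{2/5+o(1)}$ on long signals and $N^{1/2+o(1)}$ on large images. For soft thresholding we prove that the field of variances converges to the dynamical $\Phi^3$ equation, and that the rescaled failure depth converges to its explosion time. For images this equation is singular. Its renormalization is an explicit correction, of order $(\log N)/N$, to the Edge-of-Chaos bias variance.

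## 1 Introduction

Zeros in a hidden layer need be neither stored nor multiplied, which makes activations with a wide dead zone attractive. Price et al. (2024) studied two such activations,

$$\mathsf{ReLU}_\tau(x)=(x-\tau)_+,\qquad \mathsf{ST}_\tau(x)=\operatorname{sign}(x)(|x|-\tau)_+,\qquad \tau>0.$$

They showed that on the Edge of Chaos (EoC) the fixed point of the variance map is unstable from above, so that finite-width fluctuations eventually destroy the prescribed sparsity. Their analysis treats feedforward networks and CNNs alike. It also treats the two activations alike, since their variance maps coincide.

A CNN, however, has one variance per pixel, and every layer averages these variances over a window. Does this averaging protect the network from the fluctuations that destabilize it?

We consider CNNs with $N$ channels on $\Lambda=(\mathbb Z/n\mathbb Z)^d$, for $d\in\{1,2\}$, with window $\mathcal K=\{-k,\dots,k\}^d$ and $n\ge 2k+1\ge3$:

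$$h_j^{l+1}(\alpha)=\sum_{i=1}^N\sum_{\beta\in\mathcal K}W^{l+1}_{ij}(\beta)\,\phi\big(h_i^l(\alpha+\beta)\big)+b_j^{l+1}(\alpha).\tag{1}$$

The weights are i.i.d. $\mathcal N(0,\sigma_w^2/(N|\mathcal K|))$ and the biases are $\mathcal N(0,\sigma_b^2)$. The biases are *tied* if $b_j^l(\alpha)$ does not depend on $\alpha$, and *untied* if they are independent across pixels. Filters are shared between pixels in both cases.

### 1.1 Main Results

Given the earlier layers, the channels $h^l_j$ are i.i.d. $\mathcal N(0,\Sigma^l)$, where

$$\Sigma^{l+1}(\alpha,\alpha')=\frac{\sigma_w^2}{N|\mathcal K|}\sum_{i,\beta}\phi(h_i^l(\alpha+\beta))\,\phi(h_i^l(\alpha'+\beta))+\sigma_b^2\,\mathbf 1\{\text{tied, or }\alpha=\alpha'\}.\tag{2}$$

The input determines $\Sigma^0$. The variance $q^l(\alpha)=\Sigma^l(\alpha,\alpha)$ determines the expected sparsity at pixel $\alpha$.

Fix $q^*>0$, let $Z$ be standard normal, and let $(\sigma_w^2,\sigma_*^2)$ be the EoC weight and bias variances. Price et al. show that

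$$V(q)=\sigma_*^2+\sigma_w^2\,\mathbb E\phi(\sqrt qZ)^2$$

satisfies $V(q^*)=q^*$, $V'(q^*)=1$ and $V''>0$. They also show that $V'(q)$ equals the gradient multiplier $\chi_1(q)$. Strict convexity gives $\sigma_*^2>0$. We can therefore fix $\delta\in(0,q^*)$ and $r<1$ such that

$$\sigma_w^2\,\mathbb E\phi(\sqrt qZ)^2\le rq\qquad\text{for }|q-q^*|\le\delta.\tag{3}$$

Write $\sigma_b^2=\sigma_*^2+\mu$ and $u^l=q^l-q^*$. The *failure depth* is

$$L=\min\{l:\|u^l\|_\infty>\delta\}.$$

**Theorem 1.** *Let $\mu=0$, let $n$ be at most a fixed power of $N$, and let $\Sigma^0$ be any covariance with diagonal $q^*$. Put*

- *(a) $L_0=N^{1/3}$, if the biases are tied or $\phi=\mathsf{ReLU}_\tau$;*
- *(b) $L_0=\min\{(Nn^d)^{1/3},\,N^{2/(6-d)}\}$, if the biases are untied and $\phi=\mathsf{ST}_\tau$.*

*There is a constant $C$ such that, for all $\varepsilon>0$ and $K\ge1$, as $N\to\infty$,*

$$\mathbb P(L\le N^{-\varepsilon}L_0)\to0,\qquad \mathbb P(L>KL_0)\le C/K+o(1).$$

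*Moreover, $\sum_{l\le N^{-\varepsilon}L_0}\max_\alpha|\chi_1(q^l(\alpha))-1|\to0$ in probability.*

For $n\ge N^{1/(6-d)}$ this gives the following depths, although all four networks have the same variance map.

| | tied biases | untied, $d=1$ | untied, $d=2$ |
|---|---|---|---|
| $\mathsf{ReLU}_\tau$ | $N^{1/3}$ | $N^{1/3}$ | $N^{1/3}$ |
| $\mathsf{ST}_\tau$ | $N^{1/3}$ | $N^{2/5}$ | $N^{1/2}$ |

In case (b) we also find the scaling limit. Let $A$ denote averaging over $\mathcal K$, let $p_m$ be the kernel of $A^m$, and set

$$a=\tfrac12V''(q^*),\quad \nu^2=\operatorname{Var}\big(\sigma_w^2\phi(\sqrt{q^*}Z)^2\big),\quad D=\frac{k(k+1)}6,\quad \gamma_n=\sum_{m=1}^{n^2}\|p_m\|_2^2 .$$

The local central limit theorem gives $\gamma_n\asymp n$ for $d=1$, and $\gamma_n=(\log n)/(4\pi D)+O(1)$ for $d=2$.

The limit is the dynamical $\Phi^3$ equation on the unit torus, driven by space-time white noise $\Xi$:

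$$\partial_t\mathsf u=D\Delta\mathsf u+a\,{:}\mathsf u^2{:}+\lambda+\nu\sqrt\theta\,\Xi,\qquad \mathsf u(0)=0.\tag{4}$$

We interpret it as Da Prato and Debussche (2003) do. Let $\mathsf X$ solve (4) with $a=\lambda=0$, and let $\mathsf X_R$ be its projection onto frequencies $|j|\le R$. Put $\mathsf Q_R=\mathsf X_R^2-\mathbb E\mathsf X_R(1,0)^2$ and $\mathsf Q=\lim_R\mathsf Q_R$. Then $\mathsf u=\mathsf X+\mathsf v$, where

$$\partial_t\mathsf v=D\Delta\mathsf v+a(\mathsf Q+2\mathsf X\mathsf v+\mathsf v^2)+\lambda,\qquad\mathsf v(0)=0.$$

Let $T_*\in(0,\infty]$ be the explosion time of $\mathsf v$.

**Theorem 2.** *In case (b), start from the mean-field fixed point $\Sigma^0=q^*I$. Let $n\to\infty$ with $N\le n^7$ and*

$$\frac{n^{6-d}}N\to\theta\in[0,\infty),\qquad n^4\Big(\mu+\frac{a\nu^2\gamma_n}N\Big)\to\lambda\in\mathbb R.$$

*The networks can be coupled to $\Xi$ so that, in probability:*

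1. *for every $T$, on the event $\{T<T_*\}$, the field $n^2u^{\lfloor tn^2\rfloor}(\lfloor nx\rfloor)$ converges to $\mathsf u$ as a distribution on $[0,T]\times\mathbb T^d$;*
2. *$L/n^2\to T_*$.*

*If $\theta>0$, then $T_*<\infty$ almost surely.*

For images with $n^4\asymp N$, the admissible values of $\mu$ lie in a window of width $O(1/N)$ around

$$\mu=-\frac{a\nu^2\log n}{4\pi DN}.\tag{5}$$

The mean-field choice $\mu=0$ misses this window by a factor $\log n$. Inside the window, $L/\sqrt N$ has a finite positive limit in law. The theorem also gives a sharp constant for the uncorrected initialization.

**Corollary 3.** *In the setting of Theorem 2, let $d=2$ and let $n^4(\log n)/N$ tend to a positive constant. If $\mu=0$, then in probability*

$$L\Big/\sqrt{\frac N{\log N}}\ \longrightarrow\ \frac{2\pi\sqrt{\pi D}}{a\nu}.$$

*With the correction (5), the same ratio tends to infinity.*

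*Proof.* Here $\theta=0$, so (4) becomes $\dot{\mathsf u}=a\mathsf u^2+\lambda$. If $\mu=0$, then $\lambda=\lim a\nu^2n^4\gamma_n/N>0$ and $T_*=\pi/(2\sqrt{a\lambda})$. Now use $\gamma_n\sim(\log N)/(16\pi D)$. With (5), $\lambda=0$ and $T_*=\infty$. ∎

### 1.2 Related work

The closest work is that of Price et al. (2024) and of Dent and Tanner (2026). The latter bound the $1/N$ correction to the variance for clipped activations, assuming $V'(q^*)<1$. The infinite-channel covariance recursion is due to Xiao et al. (2018). Novak et al. (2019) showed that weight sharing is invisible in that limit in the absence of pooling.

For feedforward networks, Roberts et al. (2022) develop finite-width expansions and discuss half-stable fixed points. Li et al. (2022) derive a covariance SDE that may explode, and Caesar (2026) computes finite-width shifts of the EoC. None of these has a spatial variable. We know of no earlier depth law for CNNs with the present activations, and of no earlier singular stochastic PDE limit for signal propagation.

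Several ideas are borrowed. The exponent $1/3$ is the classical one for a noisy saddle-node (Sigeti and Horsthemke, 1989). The logarithmic shift parallels the shift of critical temperature in the Ising–Kac model (Mourrat and Weber, 2017). We use the decomposition of Da Prato and Debussche (2003), the semigroup commutator argument of Otto and Weber (2019), and the test-function method of Kaplan (1963). The restriction $d\le2$ in Section 4.2 reflects the critical exponent of Fujita (1966).

### 1.3 Organisation of the paper

Section 2 determines when the fluctuations at different pixels decorrelate. Section 3 proves Theorem 1. Section 4 proves Theorem 2 from four lemmas, which are derived in the appendices. Section 5 discusses limitations and open questions.

## 2 The fluctuations of the variance map for tied and untied biases

Write $\langle\omega,f\rangle=\sum_\alpha\omega(\alpha)f(\alpha)$, and write $\bar f$ for the spatial mean. The constants $c,C>0$ do not depend on $n$ or $N$, and $\kappa>0$ is arbitrarily small. An event holds *w.o.p.* if it fails with probability $O(N^{-p})$ for every $p$. We use the standard random walk estimates, for $m\ge1$, unit vectors $e$ and frequencies $j\in[-n/2,n/2]^d$,

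$$\|p_m\|_\infty\le C(m^{-d/2}+n^{-d}),\quad \|p_m(\cdot+e)-p_m\|_1\le Cm^{-1/2},\quad |\hat A(j)|\le e^{-c|j|^2/n^2}.\tag{6}$$

Let $F=\sigma_w^2\phi^2$, and let $\mathcal F_l$ be generated by the layers before $l$. The diagonal of (2) reads

$$u^{l+1}=A\big[u^l+g(u^l)+\zeta^l\big]+\mu,\qquad \zeta^l=\frac1N\sum_j\big(F(h_j^l)-\mathbb E[F(h^l_j)\mid\mathcal F_l]\big),\tag{7}$$

where $g(u)=V(q^*+u)-q^*-u$. For $|u|\le\delta$ we have $cu^2\le g(u)\le Cu^2$ and $g(u)=au^2+O(|u|^3)$.

Averaging reduces the noise $\zeta^l$ only if it is weakly correlated across pixels. Let $\rho_l=\max_{\alpha\ne\alpha'}|\Sigma^l(\alpha,\alpha')|$.

**Lemma 4.** *W.o.p., for all $1\le l\le L\wedge N$:*

- *in case (a), the mean of the entries of $\Sigma^l$ is at least $c$;*
- *in case (b), $\rho_l\le r^l\rho_0+N^{-1/2+\kappa}$.*

*Proof.* For $l<L$, the summands in (2) are uniformly subexponential. By Bernstein's inequality and a union bound, w.o.p. every entry of $\Sigma^{l+1}$ is within $(1-r)N^{-1/2+\kappa}$ of its conditional mean.

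Tied biases contribute $\sigma_b^2$ to the mean entry, and the weights contribute a nonnegative amount. For $\mathsf{ReLU}_\tau$, the conditional mean of the weight contribution is $\sigma_w^2\mathbb E\big(\overline{\phi(h)}\big)^2\ge\sigma_w^2\big(\mathbb E\overline{\phi(h)}\big)^2\ge c$.

In case (b), $\phi$ is odd, so its Hermite expansion has no constant term. Mehler's formula and (3) give

$$\sigma_w^2\,|\mathbb E\phi(h(\alpha))\phi(h(\alpha'))|\le r\,|\Sigma^l(\alpha,\alpha')|.$$

Hence $\rho_{l+1}\le r\rho_l+(1-r)N^{-1/2+\kappa}$. ∎

Let $\hat L$ be the minimum of $L$, $N$ and the first layer at which the bound of Lemma 4 fails. It is a stopping time, and $\hat L=L\wedge N$ w.o.p.

**Lemma 5.** *Let $l<\hat L$, let $\omega$ be a probability vector, and put $S=\operatorname{Var}(\langle\omega,F(h_1^l)\rangle\mid\mathcal F_l)$. All conditional moments of $\langle\omega,F(h_1^l)\rangle$ are bounded. In case (a), $S\ge c$ if $\omega$ is uniform and $l\geq 1$. In case (b),*

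$$c\|\omega\|_2^2\le S\le C(\|\omega\|_2^2+\rho_l^2).$$

*Proof.* The moment bound is Minkowski's inequality. The projection of $F(h(\alpha))$ onto the second Wiener chaos is $\tfrac12\mathbb EF''(h(\alpha))\,(h(\alpha)^2-q^l(\alpha))$, and $\mathbb EF''(h(\alpha))=2\sigma_w^2\mathbb P(\phi(h(\alpha))\ne0)\ge c$. Therefore

$$S\ge c\sum_{\alpha,\alpha'}\omega(\alpha)\omega(\alpha')\Sigma^l(\alpha,\alpha')^2.$$

In case (a), apply Cauchy–Schwarz and Lemma 4. In case (b), keep the diagonal terms for the lower bound. For the upper bound, $F$ is even, so Mehler's formula bounds each covariance by $C\Sigma^l(\alpha,\alpha')^2$. ∎

## 3 Gaining depth via untied biases

Put $n_0=1$ in case (a) and $n_0=\min\{n,N^{1/(6-d)}\}$ in case (b). Then

$$L_0^3=Nn_0^d,\qquad n_0^2\le L_0\le N^{1/2}.$$

The first identity has a simple meaning. Noise averaged over $n_0^d$ pixels accumulates to $\sqrt{L_0/(Nn_0^d)}=1/L_0$ in $L_0$ layers. An excess variance of that size takes about $L_0$ layers to run away.

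### 3.1 Stability before depth $L_0$

For $l\le L_0$, let $Y^l=\sum_{m<l}A^{l-m}\zeta^m\mathbf 1\{m<\hat L\}$. Each $Y^l(\alpha)$ is a sum of at most $N^2$ martingale differences, one for each layer and channel. Each difference has $L^p$ norm at most $C_p/N$.

In case (a), their conditional variances sum to at most $CL_0/N=C/L_0^2$. In case (b), Lemmas 4 and 5 and (6) bound the sum by

$$\frac CN\Big(1+\sum_{m\le L_0}(m^{-d/2}+n^{-d})\Big)\le\frac{CL_0\log N}{Nn_0^d}=\frac{C\log N}{L_0^2}.$$

The martingale Rosenthal inequality (Burkholder, 1973) gives

$$\|Y^l(\alpha)\|_{L^p}\le C_p\big(L_0^{-1}\sqrt{\log N}+N^{2/p-1}\big).$$

Thus $\|Y^l\|_\infty\le N^\kappa/L_0$ for all $l\le L_0$, w.o.p.

For $l<\hat L$, equation (7) gives

$$\|u^{l+1}-Y^{l+1}\|_\infty\le\|u^l-Y^l\|_\infty+C\|u^l\|_\infty^2.$$

By induction, $\|u^l\|_\infty\le2N^\kappa/L_0<\delta$ for $l\le\hat L\wedge cN^{-\kappa}L_0$. Taking $\kappa<\varepsilon$ proves the lower bound on $L$. It also proves the assertion about $\chi_1=V'$.

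### 3.2 Failure by depth $L_0$

Take $\omega$ uniform in case (a), and also in case (b) when $n_0=n$. Otherwise $L_0=n_0^2$, and we take $\omega$ proportional to the periodization of $\exp(-\sqrt{1+|\alpha|^2/n_0^2})$. In all cases $|A\omega-\omega|\le C\omega/L_0$. In case (b), $\|A\omega\|_2^2\asymp n_0^{-d}$.

Let $U_l=L_0\langle\omega,u^l\rangle$ and $M=L_0\langle A\omega,\zeta^l\rangle$, and suppose $\log^2N\le l<\hat L$. Since

$$\langle A\omega-\omega,u\rangle+\langle A\omega,g(u)\rangle\ge\langle\omega,\,cu^2-C|u|/L_0\rangle\ge c'\langle\omega,u\rangle^2-C'/L_0^2,$$

we have

$$U_{l+1}\ge U_l+(cU_l^2-C)/L_0+M.\tag{8}$$

Condition on $\mathcal F_l$. Lemma 5, applied to $A\omega$, gives $S\asymp n_0^{-d}$. Hence $\mathbb EM=0$ and $\mathbb EM^2\asymp1/L_0$. By Cauchy–Schwarz, the centred third absolute moment of one channel is at most $CS^{1/2}$. Rosenthal's inequality and $n_0^d\le N^{1/2}$ then give

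$$\mathbb E|M|^3\le C\big(L_0^{-3/2}+L_0^3N^{-2}n_0^{-d/2}\big)\le CL_0^{-3/2}.$$

Define $U'$ by $\arctan U'=\arctan U_l+c_1/L_0$. Because $|U_l|\le\delta L_0$, a small fixed $c_1$ makes $U'-U_l\le c(1+U_l^2)/L_0$. So (8) implies $U_{l+1}\ge U'-C/L_0+M$.

Let $f=\exp(\Gamma\arctan(\cdot))$ and $y=1/(1+U'^2)$. At $U'$ we have $f'/f=\Gamma y$ and $f''/f\ge\Gamma^2y^2-\Gamma y$. The function $f$ is increasing and has bounded derivatives, so Taylor's theorem yields

$$\mathbb Ef(U_{l+1})\ge f(U_l)\,e^{c_1\Gamma/L_0}\Big(1+\frac{c\Gamma^2y^2-C\Gamma y}{L_0}-O_\Gamma(L_0^{-3/2})\Big).$$

The numerator is at least $-C^2/(4c)$, whatever $\Gamma$ is. For a large fixed $\Gamma$, the right side is therefore at least $f(U_l)(1+1/L_0)$. Since $f$ is bounded above and away from zero, optional stopping gives $\mathbb E\hat L\le CL_0$. Markov's inequality completes the proof of Theorem 1. ∎

## 4 The scaling limit and the corrected Edge of Chaos

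Assume the hypotheses of Theorem 2 and fix a time horizon $T\geq 1$. Constants may now depend on $T$. Put

$$c_n=n^4\nu^2\gamma_n/N=O(\log n),\qquad L'=\min\{l:\|n^2u^l\|_\infty>n^{1/10}\}.$$

The first lemma replaces the noise of the network by independent Gaussian noise.

**Lemma 6.** *The network can be coupled with i.i.d. $\xi^l(\alpha)\sim\mathcal N(0,\nu^2/N)$ so that the following holds w.o.p. There are fields $e^l$, uniformly $o(1)$, for which the solution of*

$$\tilde u^{l+1}=A\big[\tilde u^l+an^{-2}((\tilde u^l)^2-c_n)+n^2\xi^l\big]+n^{-2}(\lambda+e^l),\qquad\tilde u^0=0,$$

*satisfies $\|\tilde u^l-n^2u^l\|_\infty\le n^{-1/2}$ for all $l\le L'\wedge Tn^2$.*

Let $X^{l+1}=A[X^l+n^2\xi^l]$ with $X^0=0$, and let $Q=X^2-c_n$. Then $c_n=\mathbb EX^{n^2}(0)^2$, and w.o.p. $\|X^l\|_\infty\le\log^2n$ for all $l\le Tn^2$. The remainder $v=\tilde u-X$ solves

$$v^{l+1}=A\big[v^l+an^{-2}(2X^lv^l+(v^l)^2)\big]+n^{-2}f^l,\qquad v^0=0,\tag{9}$$

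with $f=aAQ+\lambda+e$.

### 4.1 Convergence before the explosion time

Identify $\Lambda$ with a grid in the unit torus, and let $|\cdot|_+$ be the Hölder norm of exponent $1/4$. With $t_m=(m+1)/n^2$, define

$$|f|_-=\max_{0\le m\le n^2}t_m^{1/16}\|A^mf\|_\infty,\qquad\|f\|_*^2=n^{-2}\sum_{l<Tn^2}|f^l|_-^2 .$$

Note that $|Af|_-\le|f|_-\le C\|f\|_\infty$.

**Lemma 7.** *The following hold for arbitrary fields, on layers $l\le Tn^2$.*

1. *$|vf|_-\le C|v|_+|f|_-$.*
2. *If $y^{l+1}=A[(1+n^{-2}X^l)y^l]+n^{-2}f^l$, then $|y^l|_+\le C(|y^0|_++\|f\|_*)\exp(C\|X\|_*^2)$.*
3. *Let $v,v'$ solve (9) with data $(X,f)$ and $(X',f')$. Suppose $\|X\|_*$, $\|X'\|_*$, $\|f'\|_*$ and $\max_l\|v'^l\|_\infty$ are at most $H$. If $\epsilon=\|X-X'\|_*+\|f-f'\|_*$ is small enough in terms of $H$, then $|v^l-v'^l|_+\le C_H\epsilon$.*

Let $X_R$ be the projection of $X$ onto frequencies $|j|\le R$, and let $Q_R=X_R^2-\mathbb EX_R^{n^2}(0)^2$.

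**Lemma 8.** *Uniformly in $n$ and $1\le R<n/2$,*

$$\mathbb E\|X\|_*+\mathbb E\|Q\|_*\le C,\qquad\mathbb E\|X-X_R\|_*+\mathbb E\|Q-Q_R\|_*\le CR^{-1/64}.$$

Both lemmas hold on $\mathbb T^d$ with the same proofs, with the heat semigroup in place of $A^m$. This is the local theory of Da Prato and Debussche, and it has three consequences. It constructs $\mathsf Q$ and $\mathsf v$. It shows that $\|\mathsf v(t)\|_\infty$ is unbounded near $T_*$ when $T_*<\infty$. Finally, on $\{T<T_*\}$, the classical solutions $\mathsf v_R$ with data $(\mathsf X_R,\mathsf Q_R)$ converge to $\mathsf v$ uniformly on $[0,T]\times\mathbb T^d$, in probability.

Realize $n^2\xi^l(\alpha)$ as $\nu\sqrt{n^{6-d}/N}\,n^d$ times the integral of $\Xi$ over the corresponding space-time cell. For fixed $R$, the field $X_R$ consists of finitely many discretized Ornstein–Uhlenbeck processes. Thus $(X_R,Q_R)\to(\mathsf X_R,\mathsf Q_R)$ uniformly, in probability.

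By Taylor expansion, the restriction of $\mathsf v_R$ to the grid solves (9) with data $(X_R,\,aAQ_R+\lambda+o(1))$. Apply Lemma 7(3) and Lemma 8, letting first $n\to\infty$ and then $R\to\infty$. On $\{T<T_*\}$ we obtain

$$\max_{l\le Tn^2}\|v^l-\mathsf v(l/n^2)\|_\infty\to0\quad\text{in probability.}\tag{10}$$

On this event $\tilde u=O(\log^2n)$ with probability tending to one, so Lemma 6 gives $L\ge L'>Tn^2$. Since $X\to\mathsf X$ as a distribution, this proves part 1 of Theorem 2 and the lower bound in part 2.

### 4.2 Explosion of the limit forces failure of the network

A narrow peak of $v$ could in principle diffuse away before reaching the height $\delta n^2$. We rule this out by showing that a high peak forces a large spatial mean.

Let $B_l=A(1+2an^{-2}X^l)$ and $P_{m,l}=B_{l-1}\cdots B_m$. Spatial $L^p$ norms are taken with respect to the uniform probability measure. Fix $H$ and work on the event

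$$\|X\|_*+\|Q\|_*\le H,\qquad \max_l\|X^l\|_\infty\le\log^2n.\tag{11}$$

By Lemma 8, its probability is close to one when $H$ is large. Constants may now depend on $H$.

**Lemma 9.** *On the event (11), for $m\le l\le Tn^2$, the operator $P_{m,l}$ has nonnegative entries, and*

$$P_{m,l}1\le C,\qquad c\le P_{m,l}^\top1\le C,\qquad\|P_{m,l}\|_{L^1\to L^\infty}\le\frac{Cn^2}{l-m+1}.$$

Write $v=y+w$, where $y^{l+1}=B_ly^l+n^{-2}f^l$ and $y^0=0$. Lemma 7 gives $\|y^l\|_\infty\le C$, and

$$w^l=an^{-2}\sum_{m<l}P_{m+1,l}A(v^m)^2 .$$

Put $J_l=n^{-2}\sum_{m<l}\|v^m\|_{L^2}^2$. Lemma 9 gives

$$\bar v^l\ge cJ_l-C.\tag{12}$$

We claim also that

$$\max_{m\le l}\|v^m\|_\infty\ge K\quad\Longrightarrow\quad J_l\ge c\log K-C.\tag{13}$$

Let $l_i$ be the first layer with $\|v\|_\infty\ge2^i$, for those $i$ with $2\max_m\|y^m\|_\infty\le2^i\le K$. By Lemma 9,

$$2^{i-1}\le\|w^{l_i}\|_\infty\le Cn^{-2}\sum_{m<l_i}\min\Big\{4^i,\ \frac{n^2\|v^m\|_{L^2}^2}{l_i-m}\Big\}.$$

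For a small fixed $\epsilon$, the terms with $l_i-m\le\epsilon n^22^{-i}$ contribute at most $2^{i-2}$. Hence

$$\sum_{m:\ l_i-m>\epsilon n^22^{-i}}n^{-2}\|v^m\|_{L^2}^2\,\frac{n^22^{-i}}{l_i-m}\ge c.$$

Sum this over $i$. For a given $m$, let $i_0$ be the least index whose sum includes $m$. Since $l_i\ge l_{i_0}$ for $i\ge i_0$, the fractions multiplying that term add up to at most $2/\epsilon$. This proves (13).

We will twice use the following observation. If $z_{l+1}\ge z_l+cn^{-2}z_l^2$ and $z_0>0$, then $z$ doubles within $1+n^2/(cz)$ steps. It therefore exceeds any fixed power of $n$ within $O(n^2/z_0+\log n)$ steps.

*From $T_*$ to $L'$.* Suppose $T_*<T-1$ and fix a large $K$. By (10), with probability tending to one, $\|v^l\|_\infty\ge K$ for some $l\le T_*n^2$. Then (13) makes $J_l$ large. From that layer on, (12) and Jensen's inequality give $J_{l+1}\ge J_l+cn^{-2}J_l^2$. Within $O(n^2/\log K)$ further layers, $\bar v\ge n^{1/5}$. By Lemma 6, $L'$ has occurred by then. Since $K$ is arbitrary, $L'\le(T_*+o(1))n^2$.

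*From $L'$ to $L$.* At layer $L'$ we have $\|v\|_\infty\ge n^{1/10}/2$. Equations (12) and (13) give $\bar v^{L'}\ge c\log n$. The random walk $\bar X^l$ is bounded in probability, so $n^2\bar u^{L'}\ge c'\log n$ with probability tending to one.

We now return to the exact recursion (7). For $l<L$, Jensen's inequality gives

$$\bar u^{l+1}\ge\bar u^l+c(\bar u^l)^2+\mu+\bar\zeta^l .$$

By Lemmas 4 and 5, the martingale $n^2\sum_{m<l\wedge\hat L}\bar\zeta^m$ has variance $O(n^{6-d}/N)=O(1)$ for $l\le Tn^2$. Its maximum is thus bounded in probability. Subtract it from $n^2\bar u^l$ and call the result $z_l$.

We have $n^4|\mu|=O(\log n)$, whereas $z_{L'}^2\ge c\log^2n$. So $z_{l+1}\ge z_l+cn^{-2}z_l^2$ for $L'\le l<L$. It follows that $L-L'=O(n^2/\log n)$. Letting $H,T\to\infty$ proves part 2.

### 4.3 The explosion time is finite

Let $\theta>0$ and consider a block of $n^2$ consecutive layers. On this block write $\xi=\xi'+\Gamma n^{-4}$. Build $X'$, $Q'$ and $P$ from $\xi'$, starting from $X'=0$ at the first layer of the block.

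Let $G$ be the event (11) for $(X',Q')$, with horizon $1$. Under the measure that centres $\xi'$, it has probability at least $1/2$, for a fixed $H$ independent of $\Gamma$. The likelihood ratio has second moment $\exp(\Gamma^2N/(\nu^2n^{6-d}))$, which is bounded. By Cauchy–Schwarz, $\mathbb P(G)\ge p$ for some $p=p(\Gamma)>0$.

On $G$, write $\tilde u=X'+y+w$. Here $y$ is the bounded solution of the linear recursion with source $aAQ'+\lambda+e$, started from zero. Whatever the initial value of $w$,

$$w^{l+1}=B_lw^l+n^{-2}\big(aA(y^l+w^l)^2+\Gamma\big).$$

Let $l_1$ be the end of the block, and let $z_l$ be the spatial mean of $w^lP_{l,l_1}^\top1$. For large $\Gamma$, Lemma 9 gives

$$z_{l+1}\ge z_l+cn^{-2}(z_l^2+\Gamma),$$

with $c$ independent of $\Gamma$.

If $L'>l_1$, then $|z_l|\le Cn^{1/10}$ throughout the block. So $\arctan(z_l/\sqrt\Gamma)$ increases by at least $c\sqrt\Gamma/(2n^2)$ per layer. This is impossible once $c\sqrt\Gamma>2\pi$.

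Hence $G$ forces $L'\le l_1$. The events $G$ for disjoint blocks are independent, so $\mathbb P(L'>in^2)\le(1-p)^i+o(1)$ for each $i$. Section 4.1 then gives $\mathbb P(T_*>i)\le(1-p)^i$. This completes the proof of Theorem 2. ∎

## 5 Conclusions and avenues for future work

The variance map identifies the instability of the sparsifying activations, but it does not determine the depth at which they fail. A tied bias, or an activation with nonzero mean, gives all pixels a common fluctuation that convolution cannot average away. Removing both raises the depth exponent for images from $1/3$ to $1/2$, and the Edge of Chaos then needs a logarithmic correction.

These results concern initialization with circular padding, and we report no experiments. Untied biases give up exact translation equivariance, and their effect on trained accuracy remains to be tested. Theorem 2 starts from the mean-field fixed point, while Theorem 1 allows any input normalized to variance $q^*$ at every pixel.

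Three-dimensional data would be a natural next case. There the critical scaling has $n^3\asymp N$, so the sample covariance is no longer close to its mean in operator norm and Appendix A does not apply. It would also be interesting to treat zero padding, and clipped activations near the level at which extra fixed points appear.

## A Coupling the network to Gaussian noise

This appendix proves Lemma 6. We use three standard results.

- If $x_1,\dots,x_N\in\mathbb R^m$ are i.i.d., $m\le N$, and their projections onto unit vectors are uniformly subgaussian, then $\|N^{-1}\sum x_ix_i^\top-\mathbb Ex_1x_1^\top\|\le C\sqrt{m/N}$ with probability at least $1-2e^{-m}$ (Vershynin, 2012).
- For a standard Gaussian vector $Z$ and $p\ge2$, the Poincaré inequality gives $\|G(Z)-\mathbb EG(Z)\|_{L^p}\le C_p\|\nabla G(Z)\|_{L^p}$.
- A standardized sum of $N$ i.i.d. variables with all moments finite can be coupled to a standard normal with $L^p$ error at most $C_pN^{-1/2}$, for all $p$ at once, by the quantile coupling (Bobkov, 2018).

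**Operator norm.** Let $O^l$ be the off-diagonal part of $\Sigma^l$. Suppose $l<L'\wedge\hat L$ and $\|O^l\|\le1$. Since $\phi$ is odd and Lipschitz, $\phi(h_j^l)$ is a centred subgaussian vector. Its sample covariance therefore has error at most $C\sqrt{n^d/N}\le C/n$, w.o.p.

Put $\pi_\alpha=\mathbb E\phi'(h(\alpha))$. Bessel's inequality and (3) give $\sigma_w^2\pi_\alpha^2\le r$. For $\alpha\ne\alpha'$, Mehler's formula gives

$$\mathbb E\phi(h(\alpha))\phi(h(\alpha'))=\pi_\alpha\pi_{\alpha'}O^l(\alpha,\alpha')+O(\rho_l^3).$$

The average over $\beta$ in (2) is an average of conjugations by permutations, so it does not increase the norm. Using Lemma 4 with $\rho_0=0$,

$$\|O^{l+1}\|\le r\|O^l\|+Cn^d\rho_l^3+C/n\le r\|O^l\|+C'/n.$$

By induction, w.o.p. $\|\Sigma^l-q^*I\|\le C/n$ for all $l<L'\wedge Tn^2$. Below we stop all sums at $L'$, or at the first failure of this bound.

**Independent noise.** Realize $h_j^l=(\Sigma^l)^{1/2}Z_j^l$ with i.i.d. standard Gaussian vectors $Z_j^l$. Define $\zeta_0^l$ as in (7), with $\sqrt{q^*}Z_j^l$ in place of $h_j^l$. The variables $\zeta_0^l(\alpha)$ are i.i.d.

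Write $\Sigma^{1/2}$ for $(\Sigma^l)^{1/2}$, so that $\|\Sigma^{1/2}-\sqrt{q^*}I\|\le C/n$. For a fixed vector $\omega$, the gradient of $\langle\omega,\zeta^l-\zeta_0^l\rangle$ with respect to $Z_j^l$ is

$$N^{-1}\Big[\Sigma^{1/2}\big(\omega F'(\Sigma^{1/2}Z_j^l)\big)-\sqrt{q^*}\,\omega F'(\sqrt{q^*}Z_j^l)\Big].$$

The function $F'$ is Lipschitz, and each coordinate of $(\Sigma^{1/2}-\sqrt{q^*}I)Z_j^l$ has standard deviation at most $C/n$. By Minkowski's inequality, this gradient has $L^p$ norm at most $C_p\|\omega\|_2/(nN)$. Summing squares over $j$ and applying the Poincaré inequality gives

$$\|\langle\omega,\zeta^l-\zeta_0^l\rangle\|_{L^p}\le C_pn^{-1}N^{-1/2}\|\omega\|_2.$$

Couple each $\zeta_0^l(\alpha)$, independently, to $\xi^l(\alpha)$ with $L^p$ error at most $C_p/N$. Since $N^{-1/2}\le C/n$, the same bound holds for $\langle\omega,\zeta^l-\xi^l\rangle$.

Let $E^l=\sum_{m<l}A^{l-m}(\zeta^m-\xi^m)$. Burkholder's inequality gives

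$$\|n^2E^l(\alpha)\|_{L^p}\le C_pn^{-1}\big(n^4\gamma_n/N\big)^{1/2}\le C_pn^{-1}\sqrt{\log n}.$$

Thus $\|n^2E^l\|_\infty\le n^{-3/4}$ w.o.p.

Put $\tilde u=n^2(u-E)$. Before layer $L'$,

$$|n^4g(u)-a\tilde u^2|\le C\big(n^{1/10-3/4}+n^{3/10-2}\big)=o(1),$$

and $n^4\mu=-ac_n+\lambda+o(1)$. Substituting into (7) proves the lemma. For $l\ge L'$ we continue the recursion with $e^l=0$. ∎

## B Estimates on the lattice

**Proof of Lemma 7.** Write $[A^m,v]f=A^m(vf)-vA^mf$. The walk moves a distance $O(\sqrt m)$ in $m$ steps, so

$$\|[A^m,v]f\|_\infty\le Ct_m^{1/8}|v|_+\|f\|_\infty.$$

The identity $[A^{2m},v]f=A^m[A^m,v]f+[A^m,v]A^mf$ then gives

$$\|[A^{2m},v]f\|_\infty\le\|[A^m,v]f\|_\infty+Ct_m^{1/16}|v|_+|f|_-.$$

Start at $m=1$, where $\|f\|_\infty\le n^{1/8}|f|_-$, and sum over dyadic $m$. This bounds the commutator by $C|v|_+|f|_-$ for dyadic $m\le n^2$. Part 1 follows, because $\|A^m(vf)\|_\infty$ is nonincreasing in $m$.

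Interpolating the gradient bound in (6) gives $|A^mf|_+\le Ct_m^{-1/8}\|f\|_\infty$. Splitting $A^m$ into two halves gives $|A^mf|_+\le Ct_m^{-3/16}|f|_-$ for $0\le m\le Tn^2$. Since $n^{-2}\sum_mt_m^{-3/8}\le C$, Duhamel's formula, part 1 and Cauchy–Schwarz yield

$$|y^l|_+^2\le C|y^0|_+^2+Cn^{-2}\sum_{m<l}\big(|f^m|_-^2+|X^m|_-^2|y^m|_+^2\big).$$

Gronwall's lemma proves part 2.

For part 3, apply part 2 to $v'$ with potential $2aX'+av'$. This gives $|v'^l|_+\le C_H$. The difference $v-v'$ solves the linear recursion with potential $2aX+a(v+v')$ and source $f-f'+2aA[(X-X')v']$. Up to and including the first layer at which $\|v-v'\|_\infty>1$, parts 1 and 2 bound it by $C_H\epsilon$. When $C_H\epsilon<1$, there is no such layer. ∎

**Proof of Lemma 8.** The field $X^l$ is Gaussian and stationary in space. Its Fourier coefficients have variances

$$s_j(l)=\frac{\nu^2n^{4-d}}N\sum_{m=1}^l|\hat A(j)|^{2m}\le C\langle j\rangle^{-2},$$

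where $\langle j\rangle$ is one plus the distance from $j$ to $0$ modulo $n$.

Put $\eta=1/32$. If $j+j'=i$ modulo $n$, $\langle j\rangle\ge\langle j'\rangle$ and $|j|>R$, then

$$\langle j\rangle^{-2}\le CR^{-\eta}\langle i\rangle^{-2+2\eta}\langle j'\rangle^{-\eta}.$$

Since $d\le2$, the sum of $\langle j'\rangle^{-2-\eta}$ converges. Wick's formula and (6) give

$$\begin{aligned}\operatorname{Var}\big(A^m(Q^l-Q_R^l)(\alpha)\big)&=2\sum_{\max(|j|,|j'|)>R}|\hat A(j+j')|^{2m}s_j(l)s_{j'}(l)\\&\le CR^{-\eta}\sum_i\langle i\rangle^{-2+2\eta}e^{-ct_m|i|^2}\le CR^{-\eta}t_m^{-\eta}.\end{aligned}$$

The variance of $A^m(X^l-X_R^l)(\alpha)$ is $\sum_{|j|>R}|\hat A(j)|^{2m}s_j(l)$, which obeys the same bound. By Gaussian hypercontractivity, both centred variables have $L^{64}$ norm at most $CR^{-1/64}t_m^{-1/64}$.

By (6), $\|A^{2m}f\|_\infty\le Ct_m^{-1/64}\|A^mf\|_{L^{64}(\Lambda)}$, including for $m=0$. Since $1/16>1/64+1/64$, summing over dyadic $m$ bounds the second moments of the $|\cdot|_-$ norms by $CR^{-1/32}$.

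It remains to treat the mean of $Q^l-Q_R^l$. It is constant in space, and

$$\Big|\sum_{|j|>R}\big(s_j(l)-s_j(n^2)\big)\Big|\le C\sum_{|j|>R}\langle j\rangle^{-2}e^{-ct_l|j|^2}\le CR^{-\eta}t_l^{-\eta}.$$

This is square integrable in time, which proves the second assertion of the lemma. The first follows by taking $R=1$, since $X_1$ and $Q_1$ involve only finitely many modes. ∎

**Proof of Lemma 9.** The factors $1+2an^{-2}X^l$ are positive on the event (11). Write $P_{m,l}f(\alpha)=\mathbb E_\alpha[\Pi f(\alpha_{l-m})]$, where $(\alpha_i)$ is the random walk with kernel $p_1$ and $\Pi$ is the product of these factors along its path.

For $i\in\{-1,1,2\}$,

$$(1+2an^{-2}X)^i=1+n^{-2}(2aiX+O(1)).$$

Lemma 7(2) therefore gives $\mathbb E_\alpha\Pi^i\le C$. By Cauchy–Schwarz, $\mathbb E_\alpha\Pi\ge1/\mathbb E_\alpha\Pi^{-1}\ge c$. By Cauchy–Schwarz again, together with (6) and $d\le2$,

$$|P_{m,l}f|\le C\big(A^{l-m}f^2\big)^{1/2}\le C\Big(\frac{n^2}{l-m+1}\Big)^{1/2}\|f\|_{L^2}.$$

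The transpose has the same form with time reversed, apart from one extra averaging step and a factor in $[1/2,2]$. It therefore satisfies the same bounds. By duality, $P_{m,l}$ obeys the corresponding $L^1\to L^2$ bound. Composing the $L^1\to L^2$ and $L^2\to L^\infty$ bounds over the two halves of $[m,l]$ finishes the proof. ∎
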